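\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\FF{\mathbb{F}}
\def\BB{\mathbb{B}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\cU{\mathcal{U}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\def\ha{\widehat{a}}
\def\hG{\widehat{G}}
\def\hW{\widehat{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{The Size of Finite Linear Programming Formulations for Constrained Discounted Control of Piecewise Deterministic Markov Processes}
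\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Costa and Dufour wrote the constrained discounted control of a piecewise deterministic Markov process as an infinite dimensional linear program, in which a growth condition makes up for a missing discount factor. We ask how large a finite program must be to reproduce this problem within $\eps$ for all costs in the unit ball of $C^s$, its feasible set being independent of the costs. We consider a bounded state space in $\RR^d$, $d\geq2$, with a $(d-1)$-dimensional boundary, finitely many controls, and a bounded discounted moment of order $p\geq1$ for the number of jumps. The growth condition gives $p=1$. We prove that the worst-case size is
\[
\exp\big(\eps^{-1/\beta+o(1)}\big),\qquad \beta=\min\Big\{p+\frac sd,\ p-1+\frac s{d-1}\Big\}.
\]
The upper bound is achieved by linear programs and needs no continuity of the jump mechanism. The lower bound holds for a single process with two actions and Lipschitz data that satisfies the growth inequalities, and it also covers semidefinite and mixed binary programs. If the Lyapunov function is bounded, quasi-polynomial size is enough. We also give an explicit piecewise rational process in $\RR^4$ whose linear formulations need size exponential in a smaller power of $1/\eps$.
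\end{abstract}

{\small
\noindent{\bf Keywords:} Piecewise Deterministic Markov Processes, Constraints, Linear Programming, Extended Formulations, Lower Bounds

\noindent{\bf AMS subject classification:} Primary 90C40; Secondary 90C60, 93E20}

\section{Introduction}

A piecewise deterministic Markov process (PDMP), in the sense of Davis \cite{davis}, moves along a flow and is interrupted by jumps of two kinds. Spontaneous jumps arrive at a given rate, and forced jumps occur when the flow meets the boundary of the state space. Forced jumps may follow one another after arbitrarily short times, even if the rate is bounded. For this reason a discounted problem for a PDMP, observed at its jump times, need not become a discounted Markov decision process (MDP).

Costa and Dufour \cite{CD} dealt with this difficulty by means of an expected growth condition. Under it they proved that the constrained discounted problem is equivalent to a linear program (LP) over the occupation measures of the embedded chain. This program is finite when there are finitely many controls and post-jump locations \cite[Section 7.1]{CD}, and is infinite dimensional in general.

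Our purpose is to find how far the finite reduction extends when an error $\eps$ is allowed. We keep one feature of the LP in \cite{CD}: the dynamics determine a feasible set, and each cost determines a linear function on that set, to be used as the objective or in a constraint. We let the feasible set be any set described by $m$ linear or quadratic inequalities in $m$ variables, and look for the least $m$ that gives accuracy $\eps$ for all costs in the unit ball of $C^s$.

Suppose that the control set is finite, that the state space is a bounded subset of $\RR^d$, $d\geq2$, with a $(d-1)$-dimensional boundary, and that the number of jumps has a bounded discounted moment of order $p\geq 1$. Theorems \ref{upper} and \ref{lower} show that in the worst case
\begin{equation}\label{main}
\log m=\eps^{-1/\beta+o(1)},
\end{equation}
where $\beta=p+s/d$ for running costs, and $\beta=\min\{p+s/d,\,p-1+s/(d-1)\}$ when boundary costs are allowed as well. Thus the error of the best program of size $m$ may decay only like a power of $\log m$. For instance, for $d=2$ and $p=s=1$ the size is $\exp(\eps^{-2/3+o(1)})$ without boundary costs and $\exp(\eps^{-1+o(1)})$ with them. If the Lyapunov function of the growth condition is bounded, the size falls to $\exp(O(\log^2(1/\eps)))$. So the growth condition can replace the discount factor in the equivalence theorem, but not in finite approximations.

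We use the growth inequalities of \cite{CD} with an integrable Lyapunov function. In \cite{CD} integrability is deduced from a further hypothesis, that this function is dominated by the objective cost. Corollary \ref{verbatim} shows that for $p\geq2$ our lower bound survives this hypothesis too.

For constrained discounted MDPs in discrete time, finite approximations with explicit rates are known under Lipschitz conditions \cite{DPR,MSKL,saldi}. The lower bounds of Chow and Tsitsiklis \cite{CT} for discounted MDPs count evaluations of the data, and are polynomial in $1/\eps$ in fixed dimension. For PDMPs, the LP approach was developed further in \cite{CDP}, and quantization of the embedded chain was analysed in \cite{dSDG}. Semidefinite hierarchies for hybrid systems appear in \cite{ZMV}, and rates for such hierarchies in optimal control without jumps in \cite{STL}. We know of no earlier bound for PDMPs that applies to all finite formulations. The elementary upper bound, obtained by listing an $\eps$-net of the attainable cost functionals, has exponent $d/s$, which is always larger than $1/\beta$.

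The exponent has a simple interpretation. During $K$ jumps a controller with two actions can select one of $2^K$ plans, and $K$ bits describe a distribution at resolution $K^{-1/d}$. A $C^s$ cost detects this resolution with amplitude $K^{-s/d}$, and the paths that make $K$ quick jumps can have weight $K^{-p}$. This suggests $\eps\approx K^{-p-s/d}$. For boundary costs the resolution is $K^{-1/(d-1)}$, and the cost can be charged $K$ times.

Several of our tools are borrowed. The upper bound combines the sampled trees of Kearns, Mansour and Ng \cite{KMN}, the Hoffman--Veinott rescaling of a transient model \cite{veinott}, and piecewise polynomial nets as in \cite{KT}. The lower bound rests on a counting argument of the kind introduced for extended formulations by Rothvo\ss\ \cite{rothvoss} and extended to semidefinite programs in \cite{BDP}. We count by the method of Goldberg and Jerrum \cite{GJ}. The main work is to place infinitely many hard polytopes inside one Lipschitz PDMP, with the right number of jumps for each. The process so obtained is not explicit. An explicit one, with a smaller exponent and for linear programs only, is derived from a theorem of Braun, Fiorini, Pokutta and Steurer \cite{BFPS}.

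Section \ref{form} describes the model and defines finite formulations. Section \ref{oper} introduces the operators and the growth and moment conditions, and section \ref{aux} collects three auxiliary results. The upper bound is proved in section \ref{secup} and the lower bound in section \ref{seclow}. Section \ref{exam} contains the explicit example. The counting argument, which does not involve PDMPs, is in the Appendix.

\section{Notation and Problem Formulation}\label{form}

\subsection{Notation}

Distances in $\RR^d$ are taken in the maximum norm, and $\mathcal W$ is the corresponding Wasserstein distance of order one. The Dirac measure at $x$ is $\delta_x$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, on $p$ and on $s$, but not on the accuracy, the state, the strategy or the running indices. References to \cite{CD} follow the numbering of the arXiv version.

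\subsection{Problem Formulation}

We work with the model of \cite[Section 2.2]{CD}. The state space is an open set $E\subset\RR^d$ with a continuous flow $\phi$. Let $t_*(x)$ be the time at which the flow from $x$ reaches $\partial E$, and let
\[
\Gamma=\{\phi(x,t_*(x)):x\in E,\ t_*(x)<\infty\}.
\]
After a jump to $x$ the controller selects a pair $\ha=(a,a_\partial)$ from a nonempty set $\mathbb S(x)\subset\UU\times\UU$. At time $t<t_*(x)$ after this jump, the rate of spontaneous jumps and the law of their destination are
\[
\lambda_t=\lambda(\phi(x,t),\ell(x,a,t)),\qquad Q_t=Q(\phi(x,t),\ell(x,a,t);\cdot),
\]
where $\ell$ is a given measurable function. If the point $z=\phi(x,t_*(x))$ is reached, a forced jump takes place with law $Q(z,a_\partial;\cdot)$. We write $\mathcal K=\{(x,\ha):\ha\in\mathbb S(x)\}$.

\begin{assumption}\label{A1}
\begin{itemize}
\item[a)] $d\geq2$, $E$ is bounded, and for each $h\in(0,1]$ the set $\Gamma$ can be covered by $Ch^{1-d}$ cubes of side $h$.
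\item[b)] $\UU$ is finite and $\mathcal K$ is a Borel set.
\item[c)] The rate satisfies \cite[Assumption 3.1]{CD}. This holds, for instance, if $\lambda$ is bounded and bounded away from zero.
\end{itemize}
\end{assumption}

Item c) serves only to construct the process and to obtain the identities (\ref{embed}) below. Let $T_0=0,T_1,\ldots$ be the jump times, $Z_k$ the post-jump locations and $\Theta_k=(\theta_k,\theta_{k,\partial})$ the selected pairs. A strategy $U=\{\eta_k\}\in\cU$ is a sequence of stochastic kernels, and $\Theta_k$ is drawn from $\eta_k(Z_k;\cdot)$.

Fix a discount rate $\alpha>0$ and an initial law $\nu_0$. A cost is a pair $g=(f,r)$, made of a running cost and a boundary cost. Its expected discounted value is
\[
\cD_g(U,\nu)=E^U_\nu\sum_{k\geq0}\Big[\int_{T_k}^{T_{k+1}}e^{-\alpha t}f(X(t),\theta_k)dt
+e^{-\alpha T_{k+1}}r(X(T_{k+1}-),\theta_{k,\partial})I_\Gamma(X(T_{k+1}-))\Big].
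\]
We write $\cD_g(U,x)$ when $\nu=\delta_x$ and $\cD_g(U)$ when $\nu=\nu_0$, and we set $\cJ_g=\inf_U\cD_g(U)$. The constrained problem is
\begin{equation}\label{constrained}
\cJ(R)=\inf\{\cD_{g_0}(U):U\in\cU,\ \cD_{g_i}(U)\leq R_i,\ i=1,\ldots,n\}.
\end{equation}

\subsection{Finite Formulations}

Fix an integer $s\geq1$. Let $\FF_{\rm all}$ be the space of pairs $g=(f,r)$ of real functions on $\RR^d\times\UU$ whose partial derivatives in $x$ of orders $0,\ldots,s$ are continuous and bounded. The norm $\|g\|_s$ is the largest of the supremum norms of these derivatives. Let $\FF_{\rm run}$ be the subspace where $r=0$. Throughout, $\FF$ is one of these two spaces and $\BB$ is its unit ball. We also write $\|g\|_\infty=\max\{\sup_{E\times\UU}|f|,\sup_{\Gamma\times\UU}|r|\}$.

\begin{definition}\label{defform}
A system of size $m$ is a set $Y\subset\RR^m$ defined by at most $m$ inequalities $P(y)\geq0$, with $P$ a real polynomial of degree at most two. A formulation of size $m$ consists of such a system and a linear map $g\mapsto\Lambda_g$ from $\FF$ to the linear forms on $\RR^m$. It is linear if the polynomials have degree at most one. It has accuracy $\eps$ if for each $U\in\cU$ there is $y\in Y$, and for each $y\in Y$ there is $U\in\cU$, such that
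\[
|\Lambda_g(y)-\cD_g(U)|\leq\eps\quad\text{for all }g\in\BB.
\]
\end{definition}

This is an approximate version of the two directions of \cite[Theorem 5.9]{CD}. If $g_0,\ldots,g_n\in\BB$ and $\widehat\cJ(R)=\inf\{\Lambda_{g_0}(y):y\in Y,\ \Lambda_{g_i}(y)\leq R_i\}$, then accuracy $\eps$ gives
\[
\cJ(R+\eps\mathbf 1)-\eps\leq\widehat\cJ(R)\leq\cJ(R-\eps\mathbf 1)+\eps
\]
for any number of constraints. In particular it gives
\begin{equation}\label{weak}
\Big|\inf_{y\in Y}\Lambda_g(y)-\cJ_g\Big|\leq\eps\quad\text{for all nonnegative }g\in\BB.
\end{equation}
Our main lower bound will use only (\ref{weak}).

\begin{remark}\rm
A binary variable is described by $y(1-y)=0$, and a semidefinite constraint by $X=BB^{\top}$. Hence mixed binary and semidefinite programs fit Definition \ref{defform} after a polynomial change of size. The independence of $Y$ from the costs is essential: a program built for one cost could simply contain the optimal value as a coefficient.
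\end{remark}

\section{Main Operators}\label{oper}

This section recalls the embedded chain and states the two conditions on the number of jumps. For $(x,\ha)\in\mathcal K$ put $q_t=\exp(-\alpha t-\int_0^t\lambda_u\,du)$, $t_*=t_*(x)$ and $z=\phi(x,t_*)$. Define
\begin{align*}
Gh(x,\ha)&=\int_0^{t_*}q_t\lambda_t\,Q_th\,dt+q_{t_*}Qh(z,a_\partial),\\
c_g(x,\ha)&=\int_0^{t_*}q_tf(\phi(x,t),a)\,dt+q_{t_*}r(z,a_\partial),
\end{align*}
the last terms being absent if $t_*=\infty$. In the notation of \cite{CD}, $c_g=Lf+Hr$. With $\kappa=1+1/\alpha$ we have $|c_g|\leq\kappa\|g\|_\infty$.

Let $\mu_k^U$ be the measure $E^U_{\nu_0}[e^{-\alpha T_k}I_{\{(Z_k,\Theta_k)\in\cdot\}}]$ on $\mathcal K$, and let a tilde denote the marginal on $E$. By \cite[Propositions 4.2 and 4.3]{CD},
\begin{equation}\label{embed}
\widetilde\mu_0^U=\nu_0,\qquad\mu^U_k=\widetilde\mu^U_k\otimes\eta_k,\qquad\widetilde\mu^U_{k+1}=\mu^U_kG,\qquad\cD_g(U)=\sum_{k\geq0}\mu^U_k(c_g).
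\end{equation}

\begin{assumption}[growth]\label{A2}
There are a constant $\gamma>-\alpha$, a measurable function $b$, and a measurable function $v\geq0$, absolutely continuous along the flow and with limits at the boundary, such that $\nu_0(v)<\infty$ and, for $(x,\ha)\in\mathcal K$ and $t<t_*(x)$,
\begin{align}
\mathcal Xv(\phi(x,t))+\gamma v(\phi(x,t))-\lambda_t[v(\phi(x,t))-Q_tv]&\leq b(\phi(x,t)),\label{g1}\\
\lambda_t+b(\phi(x,t))/(\gamma+\alpha)&\leq v(\phi(x,t)),\label{g2}\\
Qv(z,a_\partial)+\gamma+\alpha&\leq v(z)\quad\text{if }t_*(x)<\infty.\label{g3}
\end{align}
Here $\mathcal Xv$ is the derivative of $v$ along the flow.
\end{assumption}

\begin{assumption}[moment of order $p\geq1$]\label{A3}
\[
M_p=\sup_{U\in\cU}\sum_{k\geq0}(k+1)^{p-1}E^U_{\nu_0}[e^{-\alpha T_k}]<\infty.
\]
\end{assumption}

Set $V_0=0$ and $V_{j+1}(x)=1+\max_{\ha}GV_j(x,\ha)$, and let $V=\lim_jV_j$. Since $\UU$ is finite, $V$ is measurable and
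\begin{equation}\label{Veq}
V(x)=1+\max_{\ha\in\mathbb S(x)}GV(x,\ha).
\end{equation}
By backward induction $V_j(x)$ is the maximum over $U$ of $\sum_{k<j}E^U_x[e^{-\alpha T_k}]$, and one strategy attains this maximum for all $x$. Therefore $\nu_0(V)=M_1\leq M_p$. When $M_1<\infty$, the set $E_0=\{V<\infty\}$ carries $\nu_0$, and by (\ref{Veq}) it carries $G(x,\ha;\cdot)$ for every $x\in E_0$. For $x\in E_0$ and any bounded measurable $g$,
\begin{equation}\label{costbound}
|\cD_g(U,x)|\leq\alpha^{-1}\sup_{E\times\UU}|f|+V(x)\sup_{\Gamma\times\UU}|r|\leq\kappa\|g\|_\infty V(x).
\end{equation}

\begin{remark}\label{remgrowth}\rm
Assumption \ref{A2} implies Assumption \ref{A3} with $p=1$, as in \cite[Proposition 5.7]{CD}. Indeed, by (\ref{g1}) and (\ref{g2}) the derivative of $q_tv(\phi(x,t))$ is at most $-q_t\lambda_t(Q_tv+\gamma+\alpha)$. Integrating and using (\ref{g3}) gives $v\geq G(v+\gamma+\alpha)$, whence $V\leq1+v/(\gamma+\alpha)$.

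The inequalities (\ref{g1})--(\ref{g3}) are those of \cite[Assumption 5.1]{CD}. In place of $\nu_0(v)<\infty$, that assumption requires
\begin{equation}\label{dom}
v(x)\leq C\big(1+\min_{\ha}c_{g_0}(x,\ha)\big),
\end{equation}
where $g_0$ is the objective. This implies $\nu_0(v)<\infty$ when the problem has finite value \cite[Remark 5.3]{CD}. We return to (\ref{dom}) in Corollary \ref{verbatim}.
\end{remark}

Finally, set $\sigma=s/(d-1)$ if $\FF=\FF_{\rm all}$ and $\sigma=s+1$ if $\FF=\FF_{\rm run}$, and define
\[
\beta=\min\{p+s/d,\ p-1+\sigma\}.
\]
For $\FF_{\rm run}$ this is $p+s/d$, in agreement with (\ref{main}).

\section{Auxiliary Results}\label{aux}

The three lemmas below prepare the upper bound. The first is the classical argument of Derman and Strauch \cite{DS}.

\begin{lemma}\label{markov}
Suppose that Assumption \ref{A1} holds and $M_1<\infty$. Let $(\mu_k)$ be finite measures on $\mathcal K$ with $\widetilde\mu_0=\nu_0$ and $\widetilde\mu_{k+1}=\mu_kG$. Then some $U\in\cU$ has $\mu_k^U=\mu_k$ for all $k$. Consequently:
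\begin{itemize}
\item[a)] the set of functionals $g\mapsto\cD_g(U)$, $U\in\cU$, is convex;
\item[b)] this set contains the cost functional of any rule that follows a strategy up to the $K$th jump and then continues with one of finitely many strategies, chosen measurably from $Z_K$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\eta_k(x;\{\ha\})$ to be the density of $\mu_k(\cdot\times\{\ha\})$ with respect to $\widetilde\mu_k$, modified on a null set so as to be a probability on $\mathbb S(x)$. Then $\mu_k^U=\mu_k$ by (\ref{embed}) and induction. The relations imposed on $(\mu_k)$ are preserved by convex combinations. They are also preserved when $\widetilde\mu_K$ is split into finitely many pieces that are continued separately.
\end{proof}

The next lemma bounds what remains after $K$ jumps.

\begin{lemma}\label{tails}
Under Assumptions \ref{A1} and \ref{A3}, for $U\in\cU$ and $K\geq1$,
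\[
\widetilde\mu^U_K(1)\leq pM_pK^{-p},\qquad\widetilde\mu^U_K(V)\leq M_pK^{1-p}.
\]
\end{lemma}
\begin{proof}
The sequence $\widetilde\mu^U_k(1)=E^U_{\nu_0}[e^{-\alpha T_k}]$ is nonincreasing, and $\sum_{k\leq K}(k+1)^{p-1}\geq K^p/p$. This gives the first bound. Now follow $U$ for $K$ stages and then a strategy attaining $V_j$. For the resulting strategy $U'$,
\[
\widetilde\mu^U_K(V_j)=\sum_{k=K}^{K+j-1}\widetilde\mu_k^{U'}(1)\leq M_pK^{1-p}.
\]
Let $j\to\infty$.
\end{proof}

The last lemma replaces the strategies available at a given state by a short list.

\begin{lemma}\label{net}
Under Assumption \ref{A1}, let $K\geq2$ and $x\in E_0$. Every set $\cT\subset\cU$ has a subset $\cT_x$ of at most $K^{CK}$ elements with the following property: for each $U\in\cT$ there is $U'\in\cT_x$ with
\[
\sup_{g\in\BB}|\cD_g(U,x)-\cD_g(U',x)|\leq C\big(K^{-s/d}+K^{-\sigma}V(x)\big).
\]
\end{lemma}
\begin{proof}
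The set $E$ meets at most $CK$ cubes of a grid of mesh $K^{-1/d}$, and $\Gamma$ meets at most $CK$ cubes of a grid of mesh $K^{-1/(d-1)}$. Given $g\in\BB$, replace $f(\cdot,a)$ on each cube of the first grid by its Taylor polynomial of degree $s-1$ at the centre, and do the same for $r(\cdot,a)$ on the second grid. This changes $f$ by at most $CK^{-s/d}$ and $r$ by at most $CK^{-\sigma}$. By (\ref{costbound}), it changes $\cD_g(U,x)$ by at most $C(K^{-s/d}+K^{-\sigma}V(x))$.

The new cost is a combination, with coefficients in $[-1,1]$, of fixed costs $e_1,\ldots,e_J$ with $J\leq CK$ and $\|e_j\|_\infty\leq1$. These are the centred monomials, multiplied by the indicators of a cube and of an action. The vector $(\cD_{e_j}(U,x)/(\kappa V(x)))_j$ lies in $[-1,1]^J$. Divide this cube into $(2K^{s+2})^J\leq K^{CK}$ boxes of side $K^{-s-2}$, and keep one strategy of $\cT$ for each box that is met. For two strategies in the same box, the values of the new cost differ by at most $J\kappa V(x)K^{-s-2}\leq CK^{-\sigma}V(x)$.
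\end{proof}

\section{Upper Bound on the Size of Linear Formulations}\label{secup}

We now construct a finite LP in two parts. The first $K$ jumps are represented accurately by a sampled tree. What follows them is represented coarsely by Lemma \ref{net}, which is affordable because of Lemma \ref{tails}. The samples are weighted by $V$, so that the tree inherits the inequality $1+GV\leq V$ exactly.

\begin{proposition}\label{tree}
Suppose that Assumption \ref{A1} holds and $M_1<\infty$. Let $K\geq1$, $\zeta\in(0,1/2]$, and let $\omega$ be measurable with $0\leq\omega\leq C_0V$. Suppose that, for each $x\in E_0$, every finite $\cT\subset\cU$ has a subset $\cT_x$ of at most $n_*$ elements such that
\[
\max_{U\in\cT}\ \min_{U'\in\cT_x}\ \sup_{g\in\BB}|\cD_g(U,x)-\cD_g(U',x)|\leq\omega(x).
\]
Then there is a linear formulation of size at most $n_*(K/\zeta)^{CK}$ and accuracy
\[
CK\zeta+\sup_{U\in\cU}\widetilde\mu^U_K(\omega),
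\]
where $C$ depends on $\omega$ only through $C_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: test functions.} The elements of $\BB$ are uniformly bounded and uniformly Lipschitz, and $E$ is bounded. Hence $\BB$ contains a finite $\zeta$-net $\cN$ for $\|\cdot\|_\infty$ with $\log|\cN|\leq C\zeta^{-d-1}$. For each $g\in\cN$ choose $U_g$ with $\cD_g(U_g)\leq\cJ_g+\zeta$. Let $\cT$ consist of the strategies obtained from the $U_g$ by deleting their first $K$ kernels.

Add a root $o$ at depth $-1$, with a single action, $c_g(o)=0$, $G(o;\cdot)=\nu_0$ and $V(o)=M_1$. For $g\in\cN$ define on $E_0$
\[
W_{g,K}=\min_{U\in\cT}\cD_g(U,\cdot),\qquad\omega_K=\omega,
\]
and, for $k=K-1,\ldots,-1$,
\[
W_{g,k}=\min_{\ha}\,(c_g+GW_{g,k+1}),\qquad\omega_k=\max_{\ha}G\omega_{k+1},
\]
the last step being evaluated at $o$. These functions are measurable. By (\ref{Veq}) and (\ref{costbound}), $|W_{g,k}|\leq\kappa V$ and $\omega_k\leq C_0V$. Moreover
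\begin{equation}\label{root}
\cJ_g\leq W_{g,-1}(o)\leq\cJ_g+\zeta,\qquad\omega_{-1}(o)=\sup_U\widetilde\mu_K^U(\omega).
\end{equation}
The first inequality is Lemma \ref{markov} b), applied to the minimizing selectors. The second follows by comparison with $U_g$, and the equality is backward induction.

\emph{Step 2: the tree.} We grow a random tree from $o$ down to depth $K$. Each node $\xi$ is labelled by a state $x_\xi$, and a function of the state is regarded as a function of the node. For a node $\xi$ of depth $k<K$, with label $x$, and each available $\ha$, draw the labels of $n$ children $\xi'$ independently from
\[
\frac{V(x')\,G(x,\ha;dx')}{GV(x,\ha)},\qquad\text{and set}\qquad\hG(\xi,\ha;\xi')=\frac{GV(x,\ha)}{nV(x_{\xi'})}.
\]
(There are no children if $GV(x,\ha)=0$.) Whatever the sample,
\begin{equation}\label{exact}
\hG V(\xi,\ha)=GV(x,\ha)\leq V(x).
\end{equation}
If $h$ is $W_{g,k+1}$ or $\omega_{k+1}$, then, given $x$, the number $\hG h(\xi,\ha)$ is an average of $n$ independent variables with mean $Gh(x,\ha)$ and modulus at most $CV(x)$. By Hoeffding's inequality, the bound
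\begin{equation}\label{sample}
|\hG h(\xi,\ha)-Gh(x,\ha)|\leq\zeta V(x)
\end{equation}
fails with probability at most $2e^{-cn\zeta^2}$. There are at most $(|\UU|^2n)^{K+1}$ possible pairs $(\xi,\ha)$, with $|\cN|+1$ functions $h$ for each. If $n=\lceil(K/\zeta)^C\rceil$ with $C$ large, the probabilities of failure have sum less than one. Fix a tree for which (\ref{sample}) always holds.

\emph{Step 3: the program.} At a leaf $\xi$ of depth $K$, let the actions be the strategies $U\in\cT_{x_\xi}$, with costs $c_g(\xi,U)=\cD_g(U,x_\xi)$. Introduce a variable $y(\xi,\ha)\geq0$ for each node and each of its actions. The variable at the root equals one, and for each child $\xi'$ of $(\xi,\ha)$ we impose
\[
\sum_{\ha'}y(\xi',\ha')=\hG(\xi,\ha;\xi')\,y(\xi,\ha).
\]
Put $\Lambda_g(y)=\sum c_g(\xi,\ha)y(\xi,\ha)$. This is a linear formulation of the stated size. By (\ref{Veq}), (\ref{costbound}), (\ref{exact}) and induction from the leaves,
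\begin{equation}\label{lip}
|\Lambda_g(y)|\leq\kappa M_1\|g\|_\infty,\qquad|\cD_g(U)|\leq\kappa M_1\|g\|_\infty.
\end{equation}

The minimum of $\Lambda_g$ is $\hW_g(o)$, where $\hW_g=\min_{\ha}(c_g+\hG\hW_g)$ and the second term is absent at the leaves. We claim that, for $g\in\cN$ and $\xi$ of depth $k$,
\begin{equation}\label{induct}
|\hW_g(\xi)-W_{g,k}(x_\xi)|\leq\omega_k(x_\xi)+2(K-k)\zeta V(x_\xi).
\end{equation}
For $k=K$ this is the defining property of $\cT_x$. If it holds at depth $k+1$, then (\ref{exact}) and (\ref{sample}) give, for each $\ha$,
\begin{align*}
|\hG\hW_g-GW_{g,k+1}|&\leq\hG|\hW_g-W_{g,k+1}|+\zeta V\\
&\leq\hG\omega_{k+1}+2(K-k-1)\zeta V+\zeta V\leq\omega_k+2(K-k)\zeta V,
\end{align*}
which proves (\ref{induct}). Taking $\xi=o$, and using (\ref{root}), (\ref{lip}) and the density of $\cN$, we obtain
\begin{equation}\label{values}
\big|\min_y\Lambda_g(y)-\cJ_g\big|\leq\eps_0:=CK\zeta+\sup_U\widetilde\mu^U_K(\omega)\quad\text{for all }g\in\BB.
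\end{equation}

\emph{Step 4: from values to accuracy.} The vectors $(\cD_g(U))_{g\in\cN}$ form a convex subset of $\RR^{\cN}$ by Lemma \ref{markov} a), and so do the vectors $(\Lambda_g(y))_{g\in\cN}$. If $\sum|w_g|\leq1$, then $\sum w_gg\in\BB$. Hence, by (\ref{values}), the infima over these two sets of the linear form with coefficients $w_g$ differ by at most $\eps_0$. By the separation theorem, their Hausdorff distance in the maximum norm is at most $\eps_0$. Each point of one set is thus within $\eps_0+\zeta$ of a point of the other. By (\ref{lip}), passing from $\cN$ to $\BB$ adds at most $2\kappa M_1\zeta$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{upper}
Suppose that Assumption \ref{A1} holds, and let $0<\eps\leq1/2$.
\begin{itemize}
\item[a)] Under Assumption \ref{A3}, there is a linear formulation of accuracy $\eps$ whose size $m$ satisfies
\[
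\log m\leq C\eps^{-1/\beta}\log(1/\eps).
\]
In particular this holds with $p=1$ under Assumption \ref{A2}.
\item[b)] If Assumption \ref{A2} holds with $v$ bounded, there is one with $\log m\leq C\log^2(1/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
For a), Lemma \ref{net} allows us to apply Proposition \ref{tree} with $\omega=C(K^{-s/d}+K^{-\sigma}V)$ and $n_*\leq K^{CK}$. By Lemma \ref{tails},
\[
\sup_U\widetilde\mu_K^U(\omega)\leq C(K^{-p-s/d}+K^{1-p-\sigma})\leq CK^{-\beta}.
\]
With $\zeta=K^{-\beta-1}$, the accuracy is $CK^{-\beta}$ and the size is at most $K^{CK}$. Take $K=\lceil C\eps^{-1/\beta}\rceil$.

For b), Remark \ref{remgrowth} gives $V\leq B$ for a constant $B$, so that $GV\leq V-1\leq(1-1/B)V$. By (\ref{costbound}) we may take $\omega=2\kappa V$ and $n_*=1$, and then $\widetilde\mu^U_K(\omega)\leq2\kappa B(1-1/B)^K$. Take $K=\lceil C\log(1/\eps)\rceil$ and $\zeta=c\eps/K$.
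\end{proof}

Theorem \ref{upper} asserts that these programs exist. We make no claim about the effort needed to compute their coefficients.

\section{Lower Bound for All Formulations}\label{seclow}

This section shows that the exponent in Theorem \ref{upper} a) cannot be lowered. The examples have a very simple structure, in which only the forced jumps are controlled.

\begin{definition}
In a clock model, $E$ is a finite union of translates of a box $(0,1)\times O$, with $O$ a bounded open box in $\RR^{d-1}$. These translates are called modes, and lie at distance at least one from each other. Within a mode, points are written $(t,z)$. In one mode the flow is at rest. In the others it decreases $t$ at unit speed, so that $\Gamma$ is the union of their faces $\{0\}\times O$. The rate is $\lambda\equiv1$, and every spontaneous jump has the same atomless law $\vartheta$, carried by the resting mode. Finally, $\UU=\{0,1\}$ and $\mathbb S(x)=\{0\}\times\UU$. The model is Lipschitz if
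\[
\mathcal W(Q(z,a;\cdot),Q(z',a;\cdot))\leq C|z-z'|,\qquad z,z'\in\Gamma,\ a\in\UU.
\]
\end{definition}

Such a flow is generated by a smooth compactly supported vector field on $\RR^d$. On $\partial E\setminus\Gamma$, which is never reached, we put $Q=\vartheta$. A clock model satisfies Assumption \ref{A1}. In a moving mode,
\[
G((t,z),\ha;\cdot)=\frac{1-e^{-(1+\alpha)t}}{1+\alpha}\,\vartheta+e^{-(1+\alpha)t}Q((0,z),a_\partial;\cdot),
\]
and in the resting mode $G=\vartheta/(1+\alpha)$. In particular $G$ is weakly continuous if the model is Lipschitz.

\begin{lemma}\label{clock}
Consider a clock model.
\begin{itemize}
\item[a)] Let $\psi\geq0$ be measurable, constant along the flow and zero on the resting mode. If $\psi\geq1+Q\psi$ on $\Gamma\times\UU$ and $\nu_0(\psi)<\infty$, then Assumption \ref{A2} holds with $v=\psi+1/\alpha$.
\item[b)] Let $N_\partial$ be the number of forced jumps when spontaneous jumps are suppressed. Then $M_p\leq C\sup_UE^U_{\nu_0}[(N_\partial+1)^p]$.
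\end{itemize}
\end{lemma}
\begin{proof}
For a), take $\gamma=1-\alpha$ and $b=v-1$. Then (\ref{g2}) is an equality and (\ref{g3}) is the hypothesis. Since $\mathcal Xv=0$ and $\vartheta(v)=1/\alpha$, inequality (\ref{g1}) reads $1/\alpha-\alpha v\leq v-1$, which holds because $v\geq1/\alpha$.

For b), realize the spontaneous jump times as the points $S_1,S_2,\ldots$ of a unit Poisson process independent of $N_\partial$. At most $N_\partial$ forced jumps occur, all before $S_1$. Therefore
\[
\sum_k(k+1)^{p-1}e^{-\alpha T_k}\leq(N_\partial+1)^p+(N_\partial+1)^{p-1}\sum_{j\geq1}(j+1)^{p-1}e^{-\alpha S_j},
\]
and $E[e^{-\alpha S_j}]=(1+\alpha)^{-j}$.
\end{proof}

The following lemma supplies the hard polytopes. It is proved in the Appendix.

\begin{lemma}\label{count}
For every sufficiently large even $N$ there are families $\emptyset\neq\cS_N\subset\cA_N$ of subsets of $\{1,\ldots,N\}$, each subset having $N/2$ elements, such that:
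\begin{itemize}
\item[a)] $|B\setminus A|\geq|B|/4$ for distinct $A,B\in\cA_N$;
\item[b)] if $Y$ is a system of size $m$ and $F_0,\ldots,F_N$ are affine functions with
\begin{equation}\label{pattern}
\cS_N=\Big\{A\in\cA_N:\ F_0(y)+\sum_{1\leq i\leq N,\ i\notin A}F_i(y)<\frac18\ \text{ for some }y\in Y\Big\},
\end{equation}
then $m>e^{N/200}$.
\end{itemize}
\end{lemma}

Here is the second main result.

\begin{theorem}\label{lower}
Let $d\geq2$, $p\geq1$ and $\alpha>0$. There is a Lipschitz clock model in $\RR^d$, started from a point and satisfying Assumptions \ref{A1}, \ref{A2} and \ref{A3}, with the following property. For every $s\geq1$, for both choices of $\FF$, and for all sufficiently small $\eps$, the size $m$ of any formulation satisfying (\ref{weak}) obeys
\begin{equation}\label{lowerbound}
\log m\geq c\,\eps^{-1/\beta}\big(\log(1/\eps)\big)^{-2(1+p+s)/\beta}.
\end{equation}
\end{theorem}
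\begin{proof}
The process first selects a block, with a parameter $N$. There the controller uses $N$ jumps to name a set in $\cS_N$. A random element of this set is written at a very small scale and magnified during $N$ further jumps. It is then displayed at a place where a smooth cost can detect it.

\emph{Step 1: the state space.} Take $O=(0,1)^{d-1}$ and three modes, the third being at rest. Let $\vartheta$ be uniform on $(1/2,1)^d$ in mode 3. Denote by $y$ the first coordinate of $z$. Fix $n_0\geq3$ such that Lemma \ref{count} applies to every $N=2^n$ with $n\geq n_0$. For such $n$ put
\[
N=2^n,\qquad l_n=\frac1{2n^2},\qquad I_n=\Big[\frac1n,\frac1n+l_n\Big],\qquad\rho_n=\frac{l_n}N,\qquad\pi_n=c_p\,n^{-2}\rho_n^p,
\]
with $c_p$ chosen so that $\sum_{n\geq n_0}\pi_n=1$. The intervals $I_n$ lie in $(0,7/18]$, and
\begin{equation}\label{gap}
{\rm dist}(I_n,I_{n'})\geq\tfrac12\max\{l_n,l_{n'}\},\qquad n\neq n'.
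\end{equation}
Using regular grids, choose points $x_{n,1},\ldots,x_{n,N}\in I_n^d$ at mutual distances at least $h_n=l_nN^{-1/d}$, and points $z_{n,1},\ldots,z_{n,N}\in I_n^{d-1}$ at mutual distances at least $h'_n=l_nN^{-1/(d-1)}$.

Block $n$ has layers $k=0,\ldots,k_*$, where $k_*=2N+1$. Note that $k_*+1\leq1/\rho_n$. The nodes of layer $k$ are the points
\[
y_n(k,\xi)=\frac1n+(2+\xi)\tau_k\in I_n,\qquad\tau_k=\frac{l_n}3\,2^{k-k_*},\qquad\xi\in\Xi_k,
\]
where
\[
\Xi_k=\{j2^{-k}:0\leq j<2^k\}\ \text{ if }k\leq N,\qquad\Xi_k=\{2^{k-k_*}i/N:1\leq i\leq N\}\ \text{ if }k>N.
\]
``Going to $(k,\xi)$'' will mean jumping to $(\rho_n,y_n(k,\xi),\frac12,\ldots,\frac12)$ in mode 1. Since $|\Xi_N|=2^N$, we can fix a map $\xi\mapsto A_\xi$ from $\Xi_N$ onto $\cS_N$.

\emph{Step 2: the forced jumps.} In mode 1 the kernel depends on the boundary point only through $y$. At the node $y_n(k,\xi)$, under action $a$, the process behaves as follows.
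\begin{itemize}
\item If $k<N$, it goes to $(k+1,(\xi+a)/2)$.
\item If $k=N$, it goes to $(N+1,2^{-N}i/N)$, with $i$ uniform in $A_\xi$.
\item If $N<k<k_*$, it goes to $(k+1,2\xi)$.
\item If $k=k_*$ and $\xi=i/N$, it jumps to $x_{n,i}$ in mode 3 with probability $\rho_n$, and to $(\rho_n,z_{n,i})$ in mode 2 with probability $\rho_n$. Otherwise it goes to $(k_*,\xi)$ again.
\end{itemize}
We add one more node, $y=3/4$, from which the process goes to $(0,0)$ in block $n$ with probability $\pi_n$. The initial state is $(\frac12,\frac34,\frac12,\ldots,\frac12)$ in mode 1. The nodes accumulate only at $0$. Between consecutive nodes, define the kernel as the mixture of their two laws with weights affine in $y$. For $y>3/4$ keep it constant.

For mode 2, let $\rho:(0,1)\to(0,1)$ be the continuous function equal to $\rho_n$ on $I_n$, affine between consecutive intervals and constant to the right of $I_{n_0}$. It is Lipschitz by (\ref{gap}). Set
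\[
Q((0,z),a;\cdot)=(1-\rho(y))\,\delta_{(\rho(y),z)}+\rho(y)\,\vartheta,
\]
the atom being in mode 2.

\emph{Step 3: the Lipschitz property.} This is clear in mode 2, and for points in different modes. In mode 1, affine interpolation of measures preserves a Lipschitz bound for $\mathcal W$, so it is enough to compare two nodes $y\neq y'$ under the same action. Let $D$ be the distance between their laws. The node $3/4$ is at distance more than $1/4$ from all others, and $E$ is bounded. Four cases remain.
\begin{itemize}
\item \emph{Same layer $k<k_*$.} The new values of $\xi$ differ by at most $2|\xi-\xi'|$. For $k=N$ this holds whatever the sets $A_\xi$, because $|\xi-\xi'|\geq2^{-N}$ and $\Xi_{N+1}\subset[0,2^{-N}]$. Since $\tau_{k+1}=2\tau_k$, we get $D\leq4|y-y'|$.
\item \emph{Same layer $k_*$.} Here $|y-y'|\geq\rho_n/3$ and $D\leq|y-y'|+2\rho_n\,{\rm diam}(E)$.
\item \emph{Layers $k<k'$ of one block.} Here $|y-y'|\geq2\tau_{k'}-3\tau_k\geq\tau_{k'}/2$. Both laws are within $C\tau_{k'}$ of the Dirac measure at $(\rho_n,\frac1n,\frac12,\ldots,\frac12)$.
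\item \emph{Blocks $n\neq n'$.} The law at a node $y$ of block $n$ is within $Cl_n$ of the Dirac measure at $(0,y,\frac12,\ldots,\frac12)$. Hence $D\leq|y-y'|+C(l_n+l_{n'})$, and (\ref{gap}) applies.
\end{itemize}
In every case $D\leq C|y-y'|$.

\emph{Step 4: growth and moments.} Put $\psi=1/\rho(y)$ in mode 2, and $\psi=k_*-k+1/\rho_n$ at the nodes of layer $k$ of block $n$. Then $\psi=1+Q\psi$ at these points. For the last layer this is the identity
\[
\frac1{\rho_n}=1+\frac{1-2\rho_n}{\rho_n}+\frac{\rho_n}{\rho_n}.
\]
At the node $3/4$ define $\psi=1+Q\psi$, which is at most $1+2\sum_n\pi_n/\rho_n<\infty$. Extend $\psi$ in mode 1 affinely between nodes and as a constant beyond $3/4$. The equality $\psi=1+Q\psi$ persists, because both sides are affine between nodes. Lemma \ref{clock} a) gives Assumption \ref{A2}.

Given that block $n$ is selected, $N_\partial$ is at most $1+k_*$ plus two geometric variables with means at most $1/\rho_n$. Therefore
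\[
E^U_{\nu_0}[(N_\partial+1)^p]\leq C\sum_n\pi_n\rho_n^{-p}<\infty,
\]
and Lemma \ref{clock} b) gives Assumption \ref{A3}.

\emph{Step 5: the costs.} Fix $n$. Under a strategy $U$, let $P_U$ be the law of the element of $\Xi_N$ that is reached, given that block $n$ is selected and that no spontaneous jump intervenes. Every Dirac measure on $\Xi_N$ is obtained from a fixed sequence of actions. The index $i$ then has law
\[
\chi_U(i)=\sum_{\xi\in\Xi_N}P_U(\xi)\frac{I_{A_\xi}(i)}{|A_\xi|}.
\]
Within the block, discounting and the risk of a spontaneous jump contribute a factor $q=e^{-(1+\alpha)\rho_n}$ at each forced jump. The discounted probability of the jump from the last layer to $x_{n,i}$ is therefore $\theta_n\chi_U(i)$, and the same holds for the jump to $(\rho_n,z_{n,i})$, where
\[
\theta_n=e^{-(1+\alpha)/2}\,\pi_n\,\frac{q^{k_*+1}\rho_n}{1-q(1-2\rho_n)}\geq c\pi_n.
\]
The inequality uses $(k_*+1)\rho_n\leq1$ and $1-q\leq(1+\alpha)\rho_n$. From $x_{n,i}$, the expected discounted time spent at that point is $1/(1+\alpha)$. From $(\rho_n,z_{n,i})$, the expected discounted number of visits to $(0,z_{n,i})$ is $q/(1-q(1-\rho_n))\geq c/\rho_n$.

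Let $\varphi\geq0$ be a smooth function supported in $[-1/3,1/3]^d$ with $\varphi(0)=1$. If $\beta=p+s/d$, let $g_i$ be the running cost $c\,h_n^s\varphi((\cdot-x_{n,i})/h_n)$ in mode 3. Otherwise $\FF=\FF_{\rm all}$, and we let $g_i$ be the boundary cost $c\,(h'_n)^s\varphi((\cdot-(0,z_{n,i}))/h'_n)$ in mode 2. In either case the supports are disjoint, so for $c$ small every sum of distinct $g_i$ is a nonnegative element of $\BB$. These supports avoid the support of $\vartheta$ and, by (\ref{gap}), the points used by other blocks. Hence $\cD_{g_i}(U)=\eps_n\chi_U(i)$, where $\eps_n$ does not depend on $i$ or $U$. It is at least $c\pi_nh_n^s$ in the first case, and at least $c\pi_n(h_n')^s/\rho_n$ in the second. In both,
\begin{equation}\label{signal}
\eps_n\geq c_1\,n^{-2(1+p+s)}\,2^{-n\beta}.
\end{equation}

\emph{Step 6: conclusion.} For $A\in\cA_N$ put $g_A=\sum_{i\notin A}g_i$. Then
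\[
\cJ_{g_A}=\eps_n\min_{B\in\cS_N}\frac{|B\setminus A|}{|B|}.
\]
This is zero if $A\in\cS_N$, and at least $\eps_n/4$ otherwise, by Lemma \ref{count} a). If a formulation satisfies (\ref{weak}) with $\eps<\eps_n/8$, it follows that (\ref{pattern}) holds with $F_0=0$ and $F_i=\Lambda_{g_i}/\eps_n$. Thus $\log m>2^n/200$.

Take the largest $n$ for which the right side of (\ref{signal}) exceeds $8\eps$. For small $\eps$ we have $n_0\leq n\leq C\log(1/\eps)$. By maximality, $2^{(n+1)\beta}\geq c_1(n+1)^{-2(1+p+s)}/(8\eps)$, and (\ref{lowerbound}) follows.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{main}). For the process just constructed, the least size $m(\eps)$ of a formulation of accuracy $\eps$ satisfies
\[
\lim_{\eps\to0}\frac{\log\log m(\eps)}{\log(1/\eps)}=\frac1\beta,
\]
whether or not the formulation is required to be linear.

It remains to consider the domination hypothesis (\ref{dom}). For a bounded objective it forces $v$ to be bounded, and Theorem \ref{upper} b) applies. Unbounded objectives are allowed in \cite{CD}, however, and for $p\geq2$ one can meet (\ref{dom}) by adding a cost that does not depend on the strategy.

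\begin{corollary}\label{verbatim}
Consider the model of Theorem \ref{lower} with $p\geq2$, and let $g^*=(0,vI_\Gamma)$. For every nonnegative $g\in\BB$, the minimization of $\cD_{g^*+g}$ satisfies all the hypotheses of \cite[Theorems 5.9 and 6.4]{CD}. If a formulation of size $m$ and an affine function $\Lambda^*$ satisfy $|\inf_Y(\Lambda^*+\Lambda_g)-\cJ_{g^*+g}|\leq\eps$ for all these $g$, with $\eps$ sufficiently small, then (\ref{lowerbound}) holds.
\end{corollary}
\begin{proof}
In the moving modes $c_{g^*}\geq e^{-(1+\alpha)}v$, and in the resting mode $v=1/\alpha$. So (\ref{dom}) holds. The function $c_{g^*+g}$ is continuous, $G$ is weakly continuous, and $\mathbb S(x)$ is finite and constant.

At the boundary points that are visited, $v$ depends only on the block, the layer and the mode. The law of the evolution of these three is the same for all strategies, so $\cD_{g^*}(U)$ is a constant $D^*$. In block $n$, both $v$ and the expected number of forced jumps are at most $C/\rho_n$. Hence $D^*\leq C+C\sum_n\pi_n\rho_n^{-2}<\infty$, which completes the list of hypotheses. Finally $\cJ_{g^*+g}=D^*+\cJ_g$, and Step 6 applies with $F_0=(\Lambda^*-D^*)/\eps_n$.
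\end{proof}

\section{An Explicit Example}\label{exam}

The kernel in Theorem \ref{lower} stores the families $\cS_N$ in its fine structure. We show here that exponential size also occurs for a process given by a few rational formulas. The controller writes bits on a stack, encoded in one real coordinate as in \cite{SS}, and the process then tests two of them at random.

Consider a clock model in $\RR^4$ with $z=(y,u,w)\in O=(-1,2)\times(0,2)\times(-1,2)$. It has four modes, the fourth being at rest, and $\vartheta$ is uniform on the part of mode 4 where $y>1$. For $y\in[0,1]$ and $u\in(0,1]$ put
\begin{gather*}
S_0(y)=y/3,\qquad S_1(y)=1-y/3,\qquad T(y)=\min\{3y,\,3-3y,\,1\},\\
B(y)=\min\{1,\max\{0,3y-1\}\},\qquad u^-=u/\max\{u,1-u\}.
\end{gather*}
Then $B(S_a(y))=a$ and $T(S_a(y))=y$. Thus $S_a$ pushes the bit $a$, $B$ reads it and $T$ removes it.

At a forced jump, first replace $y$ by its nearest point in $[0,1]$ and $u$ by $\min\{u,1\}$. Then jump according to the table below, where $a$ is the action. Any remaining probability is given to $\vartheta$.
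\[
\begin{array}{c|c|c|c}
\text{mode}&\text{probability}&\text{new point}&\text{new mode}\\\hline
1&(1+u)^{-3}&(u^2/2,\ S_a(y),\ u/(1+u),\ w)&1\\
1&1-(1+u)^{-3}&(u^2/2,\ S_a(y),\ u,\ w)&2\\
2&1-u&(u^2/2,\ T(y),\ u^-,\ w)&2\\
2&uB(y)&(u^2/2,\ y,\ u,\ u)&3\\
3&1-u&(u^2/2,\ T(y),\ u^-,\ w)&3\\
3&uB(y)&(1/2,\ 0,\ u,\ w)&4
\end{array}
\]
The initial state is $(1/2,0,1,0)$ in mode 1.

We use the following result of \cite[Sections 3 and 4]{BFPS}. Let ${\rm COR}(n)$ be the convex hull of the vectors $(a_ia_j)_{j\leq i\leq n}$, $a\in\{0,1\}^n$. For $b\in\{0,1\}^n$ put
\[
H_b(X)=\sum_ib_iX_{ii}-2\sum_{j<i}b_ib_jX_{ij},
\]
so that $H_b\leq1$ on ${\rm COR}(n)$. There is $c>0$ such that, for large $n$, if an affine image $P$ of a polyhedron contains ${\rm COR}(n)$ and satisfies $H_b\leq2$ on $P$ for all $b$, then that polyhedron needs at least $2^{cn}$ inequalities.

\begin{theorem}\label{explicit}
This clock model is Lipschitz, and satisfies Assumption \ref{A2} as well as Assumption \ref{A3} for every $p<3$. For $\FF=\FF_{\rm run}$ and all sufficiently small $\eps$, every linear formulation of accuracy $\eps$ has size at least $\exp(c\,\eps^{-1/(2s+5)})$.
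\end{theorem}
\begin{proof}
All the probabilities and maps in the table are bounded and Lipschitz, so the model is Lipschitz. With $u$ replaced by $\min\{u,1\}$, let $\psi$ equal $10/u$, $2/u$ and $1/u$ in modes 1, 2 and 3. On $(0,1]$ we have
\[
(1-u)/u^-\leq1/u-1,\qquad(1+u)^{-2}\leq1-3u/4,\qquad1-(1+u)^{-3}\leq3u.
\]
In the three modes, $1+Q\psi$ is therefore at most
\[
1+(10/u-15/2)+6,\qquad1+2(1/u-1)+1,\qquad1+(1/u-1),
\]
respectively. Hence $1+Q\psi\leq\psi$, and Lemma \ref{clock} a) applies.

Suppress the spontaneous jumps for a moment. In mode 1 the variable $u$ takes the values $1,1/2,\ldots,1/L$ while bits $a_1,\ldots,a_L$ are written, and $P(L\geq i)=i^{-3}$. The successive states in this mode are determined by the bits. So a strategy $U$ induces a law $P_U$ on infinite sequences of bits, independent of $L$, and every fixed sequence can be produced. In mode 2, index $i$ is selected with probability $1/i$ when it is reached, so the selected index $I$ is uniform in $\{1,\ldots,L\}$. If $a_I=1$, mode 3 selects $J$ uniformly in $\{1,\ldots,I\}$. If also $a_J=1$, the process jumps to the point $x_{IJ}=(1/2,0,1/J,1/I)$ of mode 4. In particular $N_\partial\leq3L$, and Lemma \ref{clock} b) gives $M_p<\infty$ for $p<3$.

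The time of the jump to $x_{IJ}$ depends only on $(L,I,J)$, and is at most $\frac12+\frac32\sum_ii^{-2}<3$. With spontaneous jumps restored, the expected discounted time spent at $x_{ij}$ is therefore $\theta_{ij}P_U(a_i=a_j=1)$, where $\theta_{ij}$ does not depend on $U$ and
\[
\theta_{ij}\geq\frac{e^{-3(1+\alpha)}}{1+\alpha}\cdot\frac{P(i\leq L<2i)}{2i^2}\geq c\,i^{-5}.
\]
Fix $n$. For $j\leq i\leq n$, the point $x_{ij}$ is at distance at least $h=1/(2n^2)$ from every other $x_{i'j'}$. With $\varphi$ as in section \ref{seclow}, define running costs
\[
g_{ij}=\eps_n\theta_{ij}^{-1}\varphi((\cdot-x_{ij})/h),\qquad\eps_n=c\,n^{-2s-5}.
\]
For $c$ small, all sums $\sum\pm g_{ij}$ belong to $\BB$. Also $\cD_{g_{ij}}(U)=\eps_nP_U(a_i=a_j=1)$. The vectors $(\cD_{g_{ij}}(U)/\eps_n)$ thus lie in ${\rm COR}(n)$ and include all its vertices.

Consider a linear formulation of size $m$ and accuracy $\eps\leq\eps_n/4$. Let $P$ be the sum of the image of $Y$ under $(\Lambda_{g_{ij}}/\eps_n)$ and the $\ell_1$ ball of radius $1/4$. By Definition \ref{defform}, applied to the sums $\sum\pm g_{ij}$, the convex set $P$ contains ${\rm COR}(n)$ and lies within $\ell_1$ distance $1/2$ of it. The coefficients of $H_b$ have modulus at most two, so $H_b\leq2$ on $P$. The $\ell_1$ ball has $n(n+1)$ vertices, so $P$ is a linear image of a polyhedron with at most $m+Cn^2$ inequalities. Hence $m+Cn^2\geq2^{cn}$. Take $n=\lfloor c\,\eps^{-1/(2s+5)}\rfloor$.
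\end{proof}

\section*{Appendix}

We prove Lemma \ref{count}. The idea is that there are doubly exponentially many candidates for $\cS_N$, while small systems produce far fewer, even with arbitrary real coefficients. We need two facts from real algebraic geometry, in which $C$ is an absolute constant, $J,D\geq2$ and $k,l\geq1$.
\begin{itemize}
\item[(i)] An existential formula over the reals with $k$ quantified and $l$ free variables, built from $J$ polynomials of degree at most $D$, is equivalent to a Boolean combination of sign conditions on at most $(JD)^{Ckl}$ polynomials in the free variables, each of degree at most $(JD)^{Ck}$. See \cite{renegar} or \cite[Chapter 14]{BPR}.
\item[(ii)] A list of $J$ real polynomials of degree at most $D$ in $l$ variables takes at most $(CJD)^l$ different sign vectors in $\{-1,0,1\}^J$. See \cite{warren,PR}.
\end{itemize}

\noindent{\bf Proof of Lemma \ref{count}:}
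Choose a maximal subset of $\{0,1\}^{N/2}$ with mutual Hamming distances at least $N/8$. The balls of radius $N/8$ around its elements cover the cube. By Hoeffding's inequality each contains a fraction at most $e^{-N/16}$ of it, so the subset has at least $e^{N/16}$ elements (Gilbert's bound). To each of its elements $w$ associate the set $\{2j-w_j:1\leq j\leq N/2\}$, and let $\cA_N$ be the resulting family. Then a) holds, and $e^{N/16}\leq|\cA_N|\leq2^N$.

Let $m=\lfloor e^{N/200}\rfloor$, with $N$ so large that $m\geq N$. Any smaller system can be padded to size $m$ with unused variables. A system of size $m$, together with $F_0,\ldots,F_N$, is specified by a vector of $l\leq(m+1)^3$ real coefficients. For fixed $A$, the condition on the right of (\ref{pattern}) is an existential formula in which these coefficients are the free variables. It has $m$ quantified variables and $m+1$ polynomials of total degree at most three.

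By (i), the truth values of all these formulas, as $A$ ranges over $\cA_N$, are determined by the signs of at most $2^N2^{Cm^5}$ polynomials in the coefficients, of degree at most $2^{Cm^2}$. By (ii), the right side of (\ref{pattern}) takes at most $2^{Cm^8}$ different values. For large $N$,
\[
Cm^8\leq Ce^{N/25}<e^{N/16}-1\leq|\cA_N|-1.
\]
Since $\cA_N$ has at least $2^{|\cA_N|-1}$ nonempty subfamilies, one of them is not among these values. Take it as $\cS_N$.
\hfill$\Box$

\end{document}
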